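# A simultaneous confidence band for the correlation curve of a log-concave pair

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing confidence bands for the correlation curve rest on smoothness conditions for the conditional mean and variance. It is shown that these conditions can be dropped when the covariate and the response have a log-concave joint density, because the regularity of the curve is then controlled by the covariate density alone. For a standard normal covariate, the largest possible increment of the curve over a distance $\delta$ is asymptotically $\delta\log(1/\delta)$. A conservative simultaneous confidence band (SCB) is defined that uses no bandwidth and is valid for every log-concave law and every sample size. Its width at each point is bounded by an explicit functional of the covariate density. For each covariate density, no band valid over all log-concave laws improves on this bound in the worst case by more than a factor of order $\log n$. For a normal covariate the bound on compact intervals is of order $(\log n/n)^{1/5}$. This is the exact minimax rate, and an explicit estimator attains it.

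**Keywords** Confidence band · Correlation curve · Log-concavity · Minimax rate · Prékopa's theorem · Quantile curve

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62H20

## 1 Introduction

In the linear model $Y=\beta_0+\beta_1X+\sigma_0\varepsilon$, the correlation of $X$ and $Y$ is a function of the standardized slope $\sigma_1\beta_1/\sigma_0$, where $\sigma_1^2=\operatorname{var}(X)$. Bjerve and Doksum (1993) and Doksum et al. (1994) localized this relation. With $\mu(x)=\mathsf E(Y\mid X=x)$, $\beta(x)=\mu'(x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$, their correlation curve is

$$\rho(x)=\frac{\sigma_1\beta(x)}{\{\sigma_1^2\beta^2(x)+\sigma^2(x)\}^{1/2}}.\tag{1}$$

Tjøstheim et al. (2022) review this and other local measures of dependence.

Zhang and Yang (2018) constructed an asymptotic simultaneous confidence band (SCB) for $\rho$ from $n$ independent copies of $(X,Y)$. They assume three derivatives of $\mu$, two of $\sigma^2$, and a smooth positive design density $f$ on a compact interval. At bandwidth $h$, the standard deviation of their estimator is asymptotically proportional to $\sigma_1\{1-\rho^2(x)\}^{3/2}\{nh^3f(x)\}^{-1/2}$. Apart from $\rho$ itself, this involves only the design. The bias involves $\mu'''/\sigma$, about which the design says nothing.

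Is there a natural nonparametric model in which the design controls the bias as well, so that no smoothness of $\mu$ or $\sigma$ has to be assumed?

We show that the bivariate log-concave laws form such a model. They are the usual nonparametric enlargement of the normal family, yet their regression functions can be rough. Samworth (2025, Sect. 3.1) points out that uniform laws on convex sets already produce differences of convex functions, so $\rho$ can jump. The point of this paper is that any such roughness must also appear in $\log f$. Under joint log-concavity alone, we prove the following.

1. The curve $\rho$ is continuous wherever $f$ is differentiable. For a standard normal design its worst-case modulus of continuity is $\{1+o(1)\}\delta\log(1/\delta)$ (Theorem 1).
2. There is a finite-sample SCB on the whole interior of the support, requiring neither a bandwidth nor knowledge of $f$, whose width is bounded in terms of $f$ only (Theorem 2).
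3. For every $f$ and every point, the bound is optimal in the worst case up to a factor of order $\log n$. For a normal design it gives the exact uniform rate $(\log n/n)^{1/5}$ on compact intervals (Theorem 3).

The last rate is better than the modulus suggests. Balancing a bias $h\log(1/h)$ against a stochastic error $\{\log n/(nh^3)\}^{1/2}$ gives only $(\log^4n/n)^{1/5}$. The loss is avoided by treating each conditional quantile on its own window, with shorter windows for more extreme quantiles.

The closest work on inference concerns functions that are themselves shape-constrained. See Dümbgen (2003) and Cai et al. (2013) for monotone or convex regression, Walther et al. (2022) and Deng et al. (2023) for a univariate log-concave density, and Lewis et al. (2025) for its score. Here $\mu$ and $\rho$ need not be monotone, convex or concave. Dümbgen et al. (2011) assume log-concave errors but model $\mu$ separately, and the multivariate rates of Kim and Samworth (2016) concern global loss for the density. We know of no earlier band for a regression slope or a correlation curve under joint log-concavity.

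Two devices are borrowed. Intersecting a confidence set for the law with a qualitative constraint follows Donoho (1988), Hengartner and Stark (1995) and Walther et al. (2022). Interpolating the quantiles of parallel sections is the classical route to the Brunn–Minkowski and Prékopa–Leindler inequalities; see Gardner (2002), and Ball et al. (2003) for an infinitesimal version.

Section 2 states the results, and Sect. 3 gives an explicit estimator. Section 4 illustrates the scope of the model, and Sect. 5 concludes. Proofs are collected in the Appendix.

## 2 Main result

The only standing assumption is the following.

(A1) *The observations $(X_i,Y_i)$, $1\le i\le n$, are independent, and their common law $P$ has a log-concave density $p$ on $\mathbb R^2$.*

Let $\mathcal L$ be the class of such laws, and $\mathcal L_N$ the subclass in which $X$ is standard normal. By Prékopa (1973), integrating a log-concave function over one variable gives a log-concave function of the other. Hence $f=e^{-\psi}$ with $\psi$ convex. Let $S$ be the interior of $\{f>0\}$.

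For $x\in S$ the conditional density $p(y\mid x)=p(x,y)/f(x)$ is log-concave. Write $F(y\mid x)$ for its distribution function and $Q_u(x)$ for its $u$-quantile. Subscripts $\pm$ denote right and left derivatives, and $\rho_\pm$ is (1) with $\beta_\pm=\mu'_\pm$. Fisher's transform of $\rho_\pm$ is

$$z_\pm(x)=\operatorname{artanh}\rho_\pm(x)=\operatorname{arsinh}\{\sigma_1\beta_\pm(x)/\sigma(x)\}.$$

Given a compact interval, $\bar g$ denotes the chord of a function $g$, that is, the affine function agreeing with $g$ at the two ends.

**Proposition 1** *Under (A1), let $[x_0,x_1]\subset S$ and $D=\bar\psi-\psi$. For $t\in[x_0,x_1]$ and $0<u<1$,*

$$ue^{-D(t)}\le F\{\bar Q_u(t)\mid t\}\le1-(1-u)e^{-D(t)}.\tag{2}$$

For smooth positive $p$, shrinking the interval turns (2) into

$$-u\,\psi''(x)\le p\{Q_u(x)\mid x\}\,Q_u''(x)\le(1-u)\,\psi''(x).\tag{3}$$

Thus a quantile curve can bend only where $\log f$ bends. Since $\mu=\int_0^1Q_u\,du$, this restricts the correlation curve.

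**Theorem 1** *(i) Under (A1), $\mu$ and $\sigma$ are locally Lipschitz on $S$, and $\rho_\pm$ exist there. At every point where $f$ is differentiable, $\rho_+$ and $\rho_-$ agree and are continuous.*

*(ii) As $\delta\downarrow0$,*

$$\sup_{P\in\mathcal L_N}\ \sup_{x\in\mathbb R}|\rho(x+\delta)-\rho(x)|=\{1+o(1)\}\,\delta\log(1/\delta).$$

To define the band, let $\mathcal A$ consist of the sets $(J\times\mathbb R)\cap G$, where $J$ is an interval and $G$ is an open or closed half-plane or the whole plane. Put

$$d(P,\tilde P)=\sup_{A\in\mathcal A}\left|P(A)^{1/2}-\tilde P(A)^{1/2}\right|,\qquad r_n=2\left\{\frac{4\log(2n)+\log(8/\alpha)}{n}\right\}^{1/2}.$$

A tilde marks quantities computed under $\tilde P$. With $P_n$ the empirical measure, let

$$\mathcal C_n=\{\tilde P\in\mathcal L:d(P_n,\tilde P)\le r_n\}.$$

The SCB $B_n(x)$ is the smallest closed interval containing $\tilde\rho_\pm(x)$ for all $\tilde P\in\mathcal C_n$ with $x\in\tilde S$. If there is no such law, set $B_n(x)=[-1,1]$.

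Coverage follows from a standard inequality, and the difficulty lies in the width. Call $h>0$ *admissible at $x$* if $[x-h,x+h]\subset S$ and $f(x\pm h)\ge f(x)/2$. The curvature of the design on this window is measured by

$$\kappa(x,h)=\psi'_+(x+h)-\psi'_-(x-h).$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Proposition 2** *Let $P,\tilde P\in\mathcal L$ and $d(P,\tilde P)\le r$, with $r>0$. Let $h$ be admissible at $x\in S$, and suppose that*

$$\tau=h\kappa(x,h)+r\{f(x)h\}^{-1/2}\le c.$$

*Then $x\in\tilde S$ and $|\tilde\mu(x)-\mu(x)|+|\tilde\sigma(x)-\sigma(x)|\le C\sigma(x)\tau$. For all four choices of signs,*

$$|\tilde z_\pm(x)-z_\pm(x)|\le C\sigma_1\left\{\frac\tau h+\int_{rh}^h\kappa(x,t)\frac{dt}t\right\}.\tag{4}$$

The competitor $\tilde P$ may have a much rougher design than $P$. The proof handles this through the asymmetry of (3): for small $u$ the lower bound on $Q_u''$ is far stronger than the upper bound, and only the lower bound is needed for $\tilde P$.

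With infima taken over admissible $h$, define

$$w_n(x)=\sigma_1\inf_h\left[\kappa(x,h)+\int_{h/n}^h\kappa(x,t)\frac{dt}t+\frac{r_n}{\{f(x)h^3\}^{1/2}}\right],$$

$$v_n(x)=\sigma_1\inf_h\left[\kappa(x,h)+\frac1{\{nf(x)h^3\}^{1/2}}\right].$$

Both depend on $P$ only through $f$. For $n\ge2$ one has $w_n\le C_\alpha v_n\log n$, where $C_\alpha$ depends only on $\alpha$.

**Theorem 2** *Under (A1), for every $n\ge1$ and $\alpha\in(0,1)$, on an event of probability at least $1-\alpha$,*

$$\rho_\pm(x)\in B_n(x)\quad\text{and}\quad|B_n(x)|\le Cw_n(x)\qquad\text{for all }x\in S,$$

*where $|\cdot|$ denotes length. Wherever $w_n(x)\le c$, the bound improves to $C\{1-\rho_+^2(x)\}w_n(x)$.*

**Corollary 1** *Fix $\alpha$, a log-concave $f$ and a compact interval $\mathcal I\subset S$.*

*(i) If $\psi'$ is Hölder continuous of order $\gamma\in(0,1]$ near $\mathcal I$, then $\sup_{\mathcal I}w_n=O\{(\log n/n)^{\gamma/(2\gamma+3)}\}$.*

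*(ii) If $\psi$ is affine near $\mathcal I$, then $\sup_{\mathcal I}w_n=O\{(\log n/n)^{1/2}\}$.*

*(iii) If $f$ is standard normal, then $w_n(x)\le5\{r_n^2/f(x)\}^{1/5}$ whenever $f(x)\ge32(1+|x|)^5r_n^2$.*

By (iii), for a normal design the width bound tends to zero uniformly over $|x|\le(a\log n)^{1/2}$ for any $a<2$. This is almost the entire range of the data.

Call a band $B$ *honest* over a class if, under each law in the class, it covers $\rho_\pm$ on $S$ with probability at least $1-\alpha$.

**Theorem 3** *Let $\alpha\le1/4$.*

*(i) Let $f$ be any log-concave density. Let $P_f$ be the law under which $X$ has density $f$ and $Y$ is an independent standard Laplace variable. Every band honest over $\mathcal L$ satisfies, for all $n$ and $x\in S$,*

$$\mathbb P_{P_f}\big[\,|B(x)|\ge c\min\{1,v_n(x)\}\big]\ge1/4.$$

*(ii) Let $\mathcal I$ be a compact interval of positive length and $P_0$ the standard bivariate normal law. Every sequence of bands honest over $\mathcal L_N$ satisfies*

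$$\liminf_{n\to\infty}\mathbb P_{P_0}\Big\{\sup_{\mathcal I}|B(x)|\ge c(\log n/n)^{1/5}\Big\}\ge1-2\alpha.$$

*Every sequence of estimators $\check\rho$ satisfies*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal L_N}\mathbb P_P\Big\{\sup_{\mathcal I}|\check\rho-\rho|\ge c(\log n/n)^{1/5}\Big\}\ge1/2.$$

In particular, knowing that the design is normal does not improve the rate.

## 3 Implementation

The definition of $B_n$ contains no unspecified constant, but it involves optimization over $\mathcal C_n$, for which we give no algorithm. The radius is also conservative: $r_n\approx0.3$ for $\alpha=0.05$ and $n=1655$, the sample size in the application of Zhang and Yang (2018). The band should therefore be read as a theoretical construction. The argument behind it does yield a simple estimator.

Let $h=(\log n/n)^{1/5}$. For $h^3\le u\le1-h^3$ put

$$s=h\min(u,1-u)^{1/5},\qquad J_1=[x-s,x-s/2],\qquad J_2=[x+s/2,x+s].$$

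Let $\hat\ell_u$ be the line whose residuals have sample $u$-quantile zero in each of the groups $\{i:X_i\in J_k\}$, $k=1,2$. This is a quantile version of the line of Brown and Mood (1951); see also Johnstone and Velleman (1985).

The sample quantile of $Y_i-b(X_i-x)$ is an increasing bijection of $b\in\mathbb R$ in the first group and a decreasing one in the second. Hence the line exists, is unique, and can be found by bisection. If a group is empty, take $\hat\ell_u=0$. For the remaining $u\in(0,1)$, set $\hat\ell_u=\hat\ell_{1/2}$. Define

$$\hat\beta(x)=\int_0^1\hat\ell_u'\,du,\qquad\hat\sigma^2(x)=\int_0^1\hat\ell_u(x)^2du-\Big\{\int_0^1\hat\ell_u(x)\,du\Big\}^2.$$

Substituting these and the sample variance $\hat\sigma_1^2$ in (1), with $0/0=0$, gives $\hat\rho(x)$. Combining local quantile fits is familiar from Kai et al. (2010). What matters here is the way the window shrinks with the level.

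**Proposition 3** *Fix a log-concave $f$ for which $\psi'$ is Lipschitz near a compact interval $\mathcal I\subset S$. Uniformly over all $P\in\mathcal L$ with design density $f$,*

$$\sup_{x\in\mathcal I}|\hat\rho(x)-\rho(x)|=O_p\{(\log n/n)^{1/5}\}.$$

## 4 Examples

*Nonlinear regression.* Let $Y=\mu(X)+\varepsilon$ with an independent standard Laplace error. Up to a constant,

$$-\log p(x,y)=\max\{\psi(x)-\mu(x)+y,\ \psi(x)+\mu(x)-y\}.$$

Thus (A1) holds whenever $\psi\pm\mu$ are convex. For a standard normal design this allows every $\mu$ with $|\mu''|\le1$, so $\rho$ may change sign infinitely often.

*Heteroscedasticity.* For the uniform law on a convex body $\{g_1(x)\le y\le g_2(x)\}$, one has $\mu=(g_1+g_2)/2$, while $\sigma$ and $f$ are proportional to $g_2-g_1$. A corner in either boundary can make $\rho$ jump. Corners of $g_2$ and $-g_1$ cannot cancel, so $f$ then has a corner too, as Theorem 1 requires.

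*Uniform design.* If $X$ is uniform, then $D=0$ in (2), and (A1) forces $\mu$ to be affine. The linear simulation model of Zhang and Yang (2018) satisfies (A1), whereas their sinusoidal model does not. Neither set of assumptions contains the other. Where theirs hold, their asymptotic band has width $n^{-2/7}$ up to logarithms.

## 5 Conclusions

For a log-concave pair, the covariate density limits how fast the correlation curve can change. Up to a logarithmic factor, it also determines the worst-case width of an optimal honest band at each point. For a normal covariate, both the modulus of continuity and the uniform rate have been found exactly. Removing the logarithmic gap for arbitrary designs, and computing a well-calibrated version of $B_n$, remain open.

## Appendix

Write $\lambda(u)=1-\log\min(u,1-u)$ and $I_s=[x-s,x+s]$. Statements about levels $u\ge1/2$ follow from those about $u\le1/2$ on replacing $Y$ by $-Y$.

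Two elementary facts are used repeatedly. First, a convex function bounded in absolute value by $M$ on an interval has one-sided derivatives bounded by $2M/a$ at distance at least $a$ from the ends. Second, for $a,\tilde a>0$,

$$|\operatorname{arsinh}(\tilde a\tilde b)-\operatorname{arsinh}(ab)|\le a|\tilde b-b|+|\log(\tilde a/a)|.\tag{5}$$

Lemma 2 uses Proposition 1, whose proof below needs only Prékopa's theorem.

**Lemma 1** *A univariate log-concave law with mean $\mu$, standard deviation $\sigma$ and quantiles $Q_u$ has the following properties.*

*(a) Each tail beyond distance $t\sigma$ from $\mu$ has mass at most $e^{1-t}$. Hence $|Q_u-\mu|\le\sigma\lambda(u)$.*

*(b) $Q_v-Q_u\le C\sigma\log(v/u)$ for $0<u\le v\le3/4$.*

*(c) $\sigma\le C(Q_{3/4}-Q_{1/4})$.*

*Proof* A log-concave density with mean 0 and variance 1 is at most $e^{1-|y|}$ for $|y|>1$ (Feng et al. 2021; see Samworth 2025, Lemma 3.2). Integration gives (a).

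The distribution function is log-concave, so $a\mapsto Q_{\exp(a)}$ is convex. Its slope to the left of $\log(3/4)$ is at most $(Q_{7/8}-Q_{3/4})/\log(7/6)\le C\sigma$, which gives (b).

Its slope to the left of $\log(1/4)$ is at most $(Q_{3/4}-Q_{1/4})/\log3$. Together with the reflected bound, this gives $|Q_u-Q_{1/2}|\le C(Q_{3/4}-Q_{1/4})\lambda(u)$. Squaring and integrating proves (c). ∎

**Lemma 2** *Under (A1), suppose $I_h\subset S$ and $h\kappa(x,h)\le1$. Let $m$ be the chord of $Q_{1/2}$ over $I_h$.*

*(a) $\sigma(t)\le C\sigma(x)$ on $I_h$.*

*(b) For an absolute constant $C_0$ and every $u\le1/2$, the function $Q_u+C_0\sigma(x)\psi$ is convex on $I_h$.*

*(c) On $I_{h/2}$, the function $Q_u-m$ is bounded by $C\sigma(x)\lambda(u)$ and has Lipschitz constant at most $C\sigma(x)\lambda(u)/h$.*

*(d) On $I_{h/2}$, $\mu$ is Lipschitz and $\sigma$ has Lipschitz constant at most $C\sigma(x)/h$. In its interior, $\beta_\pm=\int_0^1Q'_{u,\pm}\,du$.*

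*Proof* For every subinterval of $I_h$ one has $0\le D\le h\kappa(x,h)\le1$. Inequality (2) can be rewritten as

$$Q_{ue^{-D(t)}}(t)\le\bar Q_u(t)\le Q_{1-(1-u)e^{-D(t)}}(t).\tag{6}$$

Let $R=Q_{3/4}-Q_{1/4}$. Apply (6) at the midpoint of $I_s$, $s\le h$, and use Lemma 1(a). This gives $R(x-s)+R(x+s)\le C\sigma(x)$, and Lemma 1(c) yields (a).

By (6), Lemma 1(b) and (a), one has $\bar Q_u\ge Q_u-C_0\sigma(x)(\bar\psi-\psi)$ on every subinterval. This is (b).

By (6), $m$ lies between $Q_{1/(2e)}$ and $Q_{1-1/(2e)}$. Hence $|Q_u-m|\le C\sigma(x)\lambda(u)$ on $I_h$. For $u\le1/2$, the convex function $Q_u-m+C_0\sigma(x)(\psi-\bar\psi)$ obeys a bound of the same form. Since $\psi-\bar\psi$ has Lipschitz constant at most $\kappa(x,h)\le1/h$, (c) follows.

Finally, $\mu(t)-m(t)$ and $\sigma(t)$ are the mean and standard deviation of $Q_U(t)-m(t)$ for a uniform variable $U$. Since $\lambda$ is square integrable, Minkowski's inequality and dominated convergence give (d). ∎

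**Lemma 3** *Let $g\ge0$ be log-concave and $L$ affine. Suppose that $|\log(\int_Jg/\int_Je^L)|\le\eta$ for every interval $J\subset I_s$ of length $s/4$. Then $|\log g-L|\le4\eta$ on $I_{3s/4}$.*

*Proof* The function $k=\log g-L+\eta$ is concave. Each such $J$ contains a point where $k\ge0$ and a point where $k\le2\eta$. The two outermost intervals show that $k\ge0$ on $I_{3s/4}$. The central one supplies $t_0\in I_{s/8}$ with $k(t_0)\le2\eta$.

For $t\in I_{3s/4}$, the point $t_0$ is a convex combination of $t$ and an endpoint of $I_{3s/4}$, with weight at least $5/12$ on $t$. Therefore $k(t)\le24\eta/5$. ∎

**Lemma 4** *Let $P,\tilde P\in\mathcal L$.*

*(a) If $h$ is admissible at $x$, then so is every smaller positive number. Moreover $f(x)/2\le f\le2f(x)$ on $I_h$, $hf(x)\le1$ and $h\le C\sigma_1$.*

*(b) If $d(P,\tilde P)\le r\le c$, then $|\tilde\sigma_1/\sigma_1-1|\le Cr$.*

*Proof* (a) Log-concavity gives the lower bound on $f$, hence the first claim and $hf(x)\le1$. The upper bound follows from $f(x+t)f(x-t)\le f(x)^2$.

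After a reflection, assume $P(X\le x)\le1/2$. Letting $v\downarrow u$ in Lemma 1(b) gives $P(X\le x)\le C\sigma_1f(x)$. The left side is at least $hf(x)/2$, so $h\le C\sigma_1$.

(b) Normalize so that $\mathsf EX=0$ and $\sigma_1=1$, and put $M^2=\max(1,\tilde{\mathsf E}X^2)$. By Lemma 1(a), both laws give each event $\{\pm X>t\}$, $t>0$, probability at most $e^{2-t/M}$. These events belong to $\mathcal A$, so their two probabilities differ by at most $2re^{1-t/(2M)}$.

Integration gives $|\tilde{\mathsf E}X|\le CrM$ and $|\tilde{\mathsf E}X^2-1|\le CrM^2$. For small $r$ this forces $M^2\le2$, and (b) follows. ∎

**Lemma 5** *The event $E_n=\{d(P_n,P)\le r_n\}$ has probability at least $1-\alpha$.*

*Proof* Suppose $\mathcal A$ cuts at most $N$ subsets from any $2n$ points. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) states that each of

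$$\sup_{A\in\mathcal A}\frac{P(A)-P_n(A)}{P(A)^{1/2}},\qquad\sup_{A\in\mathcal A}\frac{P_n(A)-P(A)}{P_n(A)^{1/2}}$$

exceeds $t$ with probability at most $4Ne^{-nt^2/4}$. The larger of the two bounds $d(P_n,P)$.

From $k\ge2$ points, vertical strips cut at most $k(k+1)/2+1\le k^2$ subsets, and half-planes at most $k^2-k+2\le k^2$. Take $N=(2n)^4$ and $t=r_n$. ∎

**Proof of Proposition 1** The function $p(t,y)1\{y\le\bar Q_u(t)\}$ is log-concave. So is its integral over $y$, namely $f(t)F\{\bar Q_u(t)\mid t\}$. This integral equals $uf$ at $x_0$ and $x_1$, and is therefore at least $ue^{-\bar\psi}$ between them. Division by $f$ gives the first inequality. The opposite half-plane gives the second. ∎

Since $1-(1-u)e^{-D}\le u+D$, Proposition 1 implies

$$\left|\log\frac{F\{\bar Q_u(t)\mid t\}}u\right|\le\frac{D(t)}u.\tag{7}$$

**Proof of Theorem 1** (i) Lemma 2 applies at each $x\in S$ for small $h$, and gives the first assertion.

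Suppose $\psi$ is differentiable at $x$, and fix $u\le1/2$. For chords over $I_s$ one has $D(x)=o(s)$. By (7) and Lemma 1(b), $\bar Q_u(x)-Q_u(x)=o(s)$, so $Q'_{u,+}(x)=Q'_{u,-}(x)$.

The one-sided derivatives of a convex function are continuous wherever they agree. By Lemma 2(b), $Q'_{u,\pm}$ are therefore continuous at $x$. Lemma 2(c), (d) and dominated convergence complete the proof of (i).

(ii) *Upper bound.* Here $\sigma_1=1$ and $\kappa(x,h)=2h$, so Lemma 2 applies with $h=1/2$ at every $x$. Let $\delta$ be small. On $[x,x+\delta]$,

$$|\sigma(t)/\sigma(x)-1|\le C\delta.\tag{8}$$

Subtracting $m(X)$ from $Y$ preserves $\mathcal L_N$, $\sigma$ and the increments of $\beta$. In bounding these increments we may thus assume $m=0$. Put

$$a=\delta/\log(1/\delta),\qquad M(t)=\int_a^{1-a}Q_u(t)\,du.$$

As in (i), $M$ is differentiable. By Lemma 2(c), on $[x,x+\delta]$,

$$|\beta-M'|\le C\sigma(x)\,a\log(1/a)\le C\sigma(x)\delta.\tag{9}$$

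At the midpoint of $[t-s,t+s]$ one has $D=s^2/2$. By (6), Fubini's theorem and Lemma 1(a),

$$\begin{aligned}M(t)-\frac{M(t-s)+M(t+s)}2&\le\int_a^{1-a}\!\int1\{ue^{-D}\le F(y\mid t)\le u\}\,dy\,du\\&\le(e^D-1)\int_{-\infty}^{Q_{1-a}(t)}F(y\mid t)\,dy\\&=(e^D-1)\,\mathsf E[\{Q_{1-a}(t)-Y\}_+\mid X=t]\\&\le(e^D-1)\,\sigma(t)\{2+\log(1/a)\}.\end{aligned}$$

Reflection in $Y$ gives the same bound with the opposite sign. Let $K=\{2+\log(1/a)\}\max_{[x,x+\delta]}\sigma$. A continuous function with nonnegative upper symmetric second derivative is convex. Hence both functions $Kt^2/2\pm M(t)$ are convex on $[x,x+\delta]$, and $|M'(x+\delta)-M'(x)|\le K\delta$.

Combining this with (5), (8) and (9) gives

$$|\rho(x+\delta)-\rho(x)|\le|z(x+\delta)-z(x)|\le\delta\{\log(1/\delta)+\log\log(1/\delta)+C\}.$$

*Lower bound.* For $v\in\mathbb R$ consider the density

$$g_v(y)=\exp\{-y-(y-v)_+-\Lambda(v)\},\qquad y>0.$$

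Here $e^{\Lambda(v)}$ equals $1-e^{-v}/2$ for $v\ge0$ and $e^v/2$ for $v\le0$. Thus $\Lambda'$ is Lipschitz, with $-2\le\Lambda''\le0$ almost everywhere. For $v>0$ one has $\Lambda'(v)=1/(2e^v-1)$, and the mean $\nu(v)$ of $g_v$ satisfies

$$\nu'(v)=\Lambda'(v)\{v+1/2-\nu(v)\}.$$

Fix $\eta\in(0,1/2)$. For small $\delta$ define $T>0$ by $\eta\Lambda'(T)=(1-2\eta^2)\delta$, so that $T\sim\log(1/\delta)$. Let $W$ be the concave function with

$$W(\delta)=T,\qquad W'(x)=-\eta\min(x_+/\delta,1).$$

With $\phi$ the standard normal density, put $p(x,y)=\phi(x)g_{W(x)}(y)$.

The function $\{y-W(x)\}_+$ is convex. Since $W\ge T$ on $[0,\delta]$, almost everywhere

$$\{x^2/2+\Lambda(W(x))\}''\ge1-2\eta^2-\eta\Lambda'(T)/\delta=0.$$

Hence $p$ defines a law in $\mathcal L_N$. For this law $\beta(0)=0$ and

$$\beta(\delta)=-(1-2\eta^2)\,\delta\,\{T+1/2-\nu(T)\}.$$

As $\delta\downarrow0$, both $\nu(T)$ and $\sigma(\delta)$ tend to 1. Thus $|\rho(\delta)-\rho(0)|\sim(1-2\eta^2)\delta\log(1/\delta)$. Let $\eta\downarrow0$. ∎

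**Proof of Proposition 2** Put $\Sigma=\sigma(x)+\tilde\sigma(x)$. For $s\le h$ and $u\le1/2$, let

$$\eta=\eta(s,u)=\frac{s\kappa(x,s)}u+\frac r{\{uf(x)s\}^{1/2}}.\tag{10}$$

In Steps 1 and 2, assume that $\eta$ is below a small absolute constant, and take all chords over $I_s$. Note that $0\le D\le s\kappa(x,s)\le u\eta$.

*Step 1: the design of $\tilde P$.* Let $J\subset I_s$ have length $s/4$. Since $P(J\times\mathbb R)\ge f(x)s/8$ and $d(P,\tilde P)\le r$,

$$\int_J\tilde f=e^{O(\eta)}\int_Jf=e^{O(\eta)}\int_Je^{-\bar\psi}.$$

Lemma 3 gives

$$|\tilde\psi-\bar\psi|\le C\eta\quad\text{on }I_{3s/4}.\tag{11}$$

Thus $I_{s/2}\subset\tilde S$, and convexity gives $s\tilde\kappa(x,s/2)\le C\eta\le1$. So Lemma 2 applies to $\tilde P$ on $I_{s/2}$.

*Step 2: one quantile level.* Let $\ell=\bar Q_u$ be the chord computed under $P$, and let $A=\{(t,y):t\in J,\ y\le\ell(t)\}$. By (7),

$$P(A)=e^{O(\eta)}\int_Jue^{-\bar\psi},\qquad P(A)\ge c\,uf(x)s.$$

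The second relation implies $\tilde P(A)=e^{O(\eta)}P(A)$.

The function $\tilde f(t)\tilde F\{\ell(t)\mid t\}$ is log-concave, and its integral over $J$ is $\tilde P(A)$. Lemma 3 with $L=\log u-\bar\psi$, combined with (11), shows that $\tilde F\{\ell(t)\mid t\}=ue^{O(\eta)}\le3/4$ on $I_{s/2}$. By Lemmas 1(b) and 2(a),

$$|\tilde Q_u-\ell|\le C\tilde\sigma(x)\eta\quad\text{on }I_{s/2}.$$

By Lemma 2(b), the function $\tilde Q_u-\ell+C_0\tilde\sigma(x)(\tilde\psi-\bar\psi)$ is convex on $I_{s/2}$. It is bounded there by $C\tilde\sigma(x)\eta$, so its one-sided derivatives at $x$ are bounded by $C\tilde\sigma(x)\eta/s$. Those of $\tilde\psi-\bar\psi$ are bounded by $C\eta/s$. Therefore

$$|\tilde Q_u(x)-\ell(x)|+s|\tilde Q'_{u,\pm}(x)-\ell'|\le C\tilde\sigma(x)\eta.\tag{12}$$

This holds in particular for $\tilde P=P$. Fix the two signs, and write

$$\Delta_u=\tilde Q_u(x)-Q_u(x),\qquad\Delta'_u=\tilde Q'_{u,\pm}(x)-Q'_{u,\pm}(x).$$

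Then

$$|\Delta_u|+s|\Delta_u'|\le C\Sigma\,\eta(s,u).\tag{13}$$

*Step 3: integration over levels.* Put $u_0=\tau^{9/8}$. For $u_0\le u\le1/2$, choose $s=hu^{1/5}$. Then $\eta\le\tau u^{-4/5}\le\tau^{1/10}$ is small, and (13) gives

$$|\Delta_u|\le C\Sigma\tau u^{-4/5},\qquad|\Delta'_u|\le C\Sigma\left\{\frac{\kappa(x,hu^{1/5})}u+\frac\tau h\,u^{-4/5}\right\}.$$

For the levels $u<u_0$, note that $\eta(h,1/2)\le2\tau$. Hence (13) controls the medians with $s=h$, and Lemma 2(c) applies to both laws on the window $I_{h/2}$. Comparing each quantile with the median gives

$$|\Delta_u|+h|\Delta'_u|\le C\Sigma\lambda(u).$$

Now $\int_0^{u_0}\lambda^2(u)\,du\le C\tau$. Also $u_0^{1/5}\ge\tau\ge r$, because $hf(x)\le1$. Substitute $t=hu^{1/5}$ in the curvature term and add the levels above $1/2$. This yields

$$\int_0^1|\Delta_u|\lambda(u)\,du\le C\Sigma\tau,\qquad\int_0^1|\Delta'_u|\,du\le C\Sigma\left\{\frac\tau h+\int_{rh}^h\kappa(x,t)\frac{dt}t\right\}.\tag{14}$$

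These two integrals bound $|\tilde\mu(x)-\mu(x)|$ and $|\tilde\beta_\pm(x)-\beta_\pm(x)|$, respectively. Moreover, at $x$,

$$\tilde\sigma^2-\sigma^2=\int_0^1\Delta_u\,(\tilde Q_u-\tilde\mu+Q_u-\mu)\,du.$$

By Lemma 1(a) and (14), $|\tilde\sigma(x)-\sigma(x)|\le C\Sigma\tau$. For small $\tau$ this implies $\Sigma\le3\sigma(x)$, which proves the bounds for $\mu$ and $\sigma$.

Finally, apply (5) with $a=\sigma_1/\sigma(x)$. By Lemma 4, its logarithmic term is at most $C\tau\le C\sigma_1\tau/h$. Together with (14), this proves (4). ∎

**Proof of Theorem 2** On $E_n$ one has $P\in\mathcal C_n$, which gives coverage. Every $\tilde P\in\mathcal C_n$ then satisfies $d(P,\tilde P)\le2r_n$.

If $w_n(x)>c$, the width bound follows from $|B_n(x)|\le2$. Otherwise choose an admissible $h$ attaining the infimum in $w_n(x)$ within a factor 2, and take $r=2r_n\ge1/n$. Since $h\le C\sigma_1$, one has $\tau\le Cw_n(x)$. Proposition 2 then gives $|\tilde z_\pm(x)-z_+(x)|\le Cw_n(x)\le1$ for all $\tilde P\in\mathcal C_n$.

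Within distance 1 of $z_+(x)$, the derivative of $\tanh$ is at most $e^2\{1-\rho_+^2(x)\}$. Both width bounds follow. ∎

**Proof of Corollary 1** In (i) take $h=(\log n/n)^{1/(2\gamma+3)}$, and in (ii) take a small fixed $h$. In (iii) take $h=\{r_n^2/f(x)\}^{1/5}$, which is admissible because $h(1+|x|)\le1/2$. The three terms of $w_n(x)$ are then at most $2h$, $2h$ and $h$. ∎

**Proof of Theorem 3** (i) Let $b\ge0$ be such that $\psi+2b$ is convex. The function

$$q(t,y)=\tfrac12e^{-\psi(t)-b(t)-|y-b(t)|}=\tfrac12\exp[-\max\{\psi(t)+y,\ \psi(t)+2b(t)-y\}]$$

is log-concave. Its normalization $\tilde p$ defines a law $\tilde P\in\mathcal L$ with $\tilde\mu=b$ and $\tilde\sigma^2=2$.

If $p_f$ is the density of $P_f$, then $e^{-2b}\le q/p_f\le1$. Hence $\|q^{1/2}-p_f^{1/2}\|_2\le\|b\|$, where $\|b\|^2=\int b^2f$. Normalization at most doubles this distance.

Suppose $\|b\|\le c_0n^{-1/2}$ with $c_0$ small. Then the two laws of the sample are within total variation distance $2c_0\le1/4$. Also $d(P_f,\tilde P)\le2c_0$, so $\tilde\sigma_1\ge\sigma_1/2$ by Lemma 4(b). Under $P_f$, an honest band therefore contains both $0$ and $\tilde\rho_\pm(x)$ with probability at least $1-2\alpha-1/4\ge1/4$.

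Put $V=v_n(x)/\sigma_1$. It remains to find such a $b$ with a one-sided derivative at $x$ of absolute value at least $cV$. Let $H$ be the supremum of the admissible $h$. Put $N(h)=\{nf(x)h^3\}^{-1/2}$, and define $s$ by $N(s/2)=V/2$. Below, $c_1$ is a sufficiently small absolute constant.

*Case $s<H$.* The definition of $V$ gives $\kappa(x,s/2)\ge V/2$. By convexity, the two numbers

$$\Gamma=\frac{\psi(x+s)-\psi(x)}s-\psi'_-(x),\qquad\Gamma^*=\psi'_+(x)-\frac{\psi(x)-\psi(x-s)}s$$

have sum at least $\kappa(x,s/2)/2$. After a reflection, assume $\Gamma\ge V/8$.

Let $D=\bar\psi-\psi$ on $[x-\xi,x+s]$, and $D=0$ elsewhere. As $\xi\downarrow0$, both $D'_+(x-\xi)$ and $D'_-(x)$ tend to $\Gamma$. Since $D$ is concave on that interval, a small $\xi<s$ gives $D'_-(x)\ge\Gamma/2$ and $0\le D\le2s\Gamma$.

Take $b=c_1VD/(2\Gamma)$. Then $\psi+2b$ is a convex combination of $\psi$ and $\max(\psi,\bar\psi)$, so it is convex. Moreover,

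$$b'_-(x)\ge c_1V/4,\qquad\|b\|^2\le4c_1^2V^2s^3f(x)\le Cc_1^2/n.$$

*Case $s\ge H$.* Now $V\le CN(H)$. Since $2H$ is not admissible, after a reflection either $x+2H\notin S$ or $f(x+2H)<f(x)/2$. In both cases log-concavity gives $f(x+t)\le f(x)2^{-t/(2H)}$ for $t>2H$. By Lemma 4(a) and log-concavity, $f\le4f(x)$ on $(x-H,x+2H)$.

Take the convex function $b(t)=c_1V(t-x+H)_+$. Then $b'(x)=c_1V$ and $\|b\|^2\le Cc_1^2V^2f(x)H^3\le Cc_1^2/n$. This proves (i).

(ii) Let $h=(\log n/n)^{1/5}$. Fix a smooth $K$ supported in $[-1,1]$, with $K(0)=0$ and $K'(0)=1$. Choose $M\asymp1/h$ points $x_j\in\mathcal I$ at mutual distances at least $2h$, and put

$$b_j(x)=c_2h^2K\{(x-x_j)/h\},\qquad p_j(x,y)=\phi(x)\phi(y)\{1+b_j(x)\sin y\}.$$

For small $c_2$, the Hessian of $\log\{1+b_j(x)\sin y\}$ has norm at most 1. Thus $p_j$ defines a law $P_j\in\mathcal L_N$. Its regression function is $e^{-1/2}b_j$, and its conditional variance at $x_j$ is 1. Hence $\rho_j(x_j)\ge c_3h$ for some absolute $c_3>0$.

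Let $L_j$ be the likelihood ratio of the sample with respect to $P_0$. Then $\mathsf E_0L_jL_k=1$ for $j\ne k$, and

$$\mathsf E_0L_j^2\le\exp(Cc_2^2nh^5)=n^{Cc_2^2}.$$

For small $c_2$, the variance of $M^{-1}\sum_jL_j$ tends to zero. So the uniform mixture of the alternatives approaches the null law of the sample in total variation.

Under the mixture, an honest band satisfies $\rho_j(x_j)\in B(x_j)$ for some $j$ with probability at least $1-\alpha$. Under $P_0$ this event has probability at least $1-\alpha-o(1)$, and the band contains the zero function with probability at least $1-\alpha$. The first claim follows.

For the second, let $G=\{\max_j|\check\rho(x_j)|<c_3h/2\}$. The error is at least $c_3h/2$ off $G$ under $P_0$, and on $G$ under every $P_j$. The null probability of $G^c$ and the mixture probability of $G$ sum to $1+o(1)$. ∎

**Proof of Proposition 3** In this proof constants may depend on $f$ and $\mathcal I$. Work on $E_n$ with $\alpha=1/n$, so that $r_n\le Ch^{5/2}$, and let $n$ be large. For $x\in\mathcal I$, $h^3\le u\le1/2$ and $s=hu^{1/5}$, the quantity (10) with $r=r_n$ satisfies

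$$\eta\le Ch^2u^{-3/5}\le Ch^{1/5}.$$

In particular, both groups are nonempty.

Let $A_k=\{(t,y):t\in J_k,\ y\le\hat\ell_u(t)\}$. The number $uP_n(J_k\times\mathbb R)$ lies between the empirical masses of $A_k$ and of its version with strict inequality. These two sets have the same $P$-measure. Hence

$$\left|P(A_k)^{1/2}-\{uP(J_k\times\mathbb R)\}^{1/2}\right|\le2r_n,$$

and so $P(A_k)/P(J_k\times\mathbb R)=ue^{O(\eta)}$.

The function $F\{\hat\ell_u(t)\mid t\}$ is continuous, because all quantile curves are. By the mean value theorem it equals $ue^{O(\eta)}$ at some $t_k\in J_k$. By (7), the chord $\ell=\bar Q_u$ over $I_s$ has the same property at every point. Lemmas 1(b) and 2(a) therefore give $|\hat\ell_u(t_k)-\ell(t_k)|\le C\sigma(x)\eta$ for $k=1,2$.

Since $t_2-t_1\ge s$, combining this with (12) for $\tilde P=P$ yields

$$|\hat\ell_u(x)-Q_u(x)|\le C\sigma(x)h^2u^{-3/5},\qquad|\hat\ell'_u-Q'_u(x)|\le C\sigma(x)hu^{-4/5}.$$

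For $u<h^3$ both errors are at most $C\sigma(x)\lambda(u)$. This follows from the bounds at $u=1/2$ and Lemma 2(c) on a window of fixed length.

Integration gives $|\hat\beta(x)-\beta(x)|\le C\sigma(x)h$. By Minkowski's inequality,

$$|\hat\sigma(x)-\sigma(x)|\le C\sigma(x)\{h^{17/10}+h^{3/2}\log(1/h)\}\le C\sigma(x)h.$$

These bounds hold simultaneously for all $x\in\mathcal I$. Since $\hat\sigma_1/\sigma_1=1+O_p(n^{-1/2})$, inequality (5) completes the proof. ∎
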